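\documentclass{article}
\usepackage{amssymb,amsmath}
\def\proof{\noindent\hspace{2em}{\itshape Proof: }}
\def\endproof{\hspace*{\fill}~\mbox{\rule[0pt]{1.3ex}{1.3ex}}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathrm{E}}
\def\F{\mathcal{F}}
\def\Tc{\overline T_{\mathrm c}}
\def\Tnc{\overline T_{\mathrm{nc}}}
\def\Tt{\overline T_{\mathrm{terr}}}

\begin{document}
\title{Vehicle routing with limited sensing: up to a constant factor in speed, communication is worth a factor two in fleet size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Targets appear in a bounded convex planar region according to a Poisson process, and must be visited by agents that detect them only within a fixed range. We ask how many agents it takes to make up for the absence of communication. For every arrival rate, spatial density and sensing range, we prove that the optimal mean waiting time of $m$ fully communicating agents of unit speed is matched by at most $(2+\epsilon)m$ agents that never communicate and have speed $O(1/\epsilon)$. Exactly $2m$ agents suffice at speed $O(m)$. The implied constants are universal. The agents are assumed to know the demand statistics, to share a clock and a random plan drawn before deployment, and to read the issue time of each target they detect. The factor two is sharp: for every $m\ge2$ and every speed, there are instances on which $2m-2$ non-communicating agents are worse by an arbitrarily large factor. We also show that fixed territories cannot provide such a guarantee, whatever the number and speed of the agents. The main tool is a decoupling inequality, which shows that an itinerary computed for imaginary targets is good enough for the real ones.
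\end{abstract}

\section{Introduction}
In dynamic vehicle routing, service requests are generated over time at random points of a region, and a team of mobile agents has to visit them with the smallest possible average delay. The model goes back to Bertsimas and van Ryzin \cite{BvR91,BvR93}, and has become a standard setting for the study of robotic networks \cite{survey}. A basic design question is what the agents gain by talking to one another.

Arsie and Frazzoli \cite{AF}, and later Arsie, Savla and Frazzoli \cite{ASF}, proposed a striking answer: in steady state they may gain nothing. Their agents exchange no messages, and their analysis gives a locally optimal (or at least critical) configuration as the arrival rate tends to zero. However, every agent in their model is informed of all outstanding targets. It therefore learns at once of each arrival and each service, anywhere in the region. It is suggested in \cite{AF} that local sensing should be enough in practice, and the design of efficient policies for general arrival rates is left open.

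Related work mostly removes communication by giving each agent a territory. Partitioning policies have been analyzed in the light and heavy load limits \cite{BvR93,PFB}. Enright and Frazzoli \cite{EF} treat agents with limited sensing, again in asymptotic regimes. For the objective of distance traveled, Cogill and Lall \cite{CL} show that territories lose at most a factor two in the stochastic $k$-server problem, and Hwang, Jaillet and Zhou \cite{HJZ} study worst-case multi-depot routing. We know of no earlier bound on the waiting time lost by not communicating that is uniform in the load, the spatial density and the sensing range.

In this paper we give such a bound, and show that it is sharp in the number of agents. Our agents see the location and issue time of the targets within a range $\sigma$. They know the demand statistics, and share a clock and a random seed. Write $\Tc(m,v)$, $\Tnc(m,v)$ and $\Tt(m,v)$ for the optimal system time of $m$ agents of speed $v$ under centralized, no-communication and territorial policies, respectively. As is customary in scheduling \cite{KP}, we allow the less informed fleet to be faster by a constant factor. The results are as follows.
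\begin{enumerate}
\item There is a universal constant $C$ such that, on every instance and for all integers $0\le l\le m$,
$$\Tnc\Big(2m+2l,\ \frac{Cm}{l+1}\Big)\le \Tc(m,1).$$
For $0<\epsilon\le1$, the choice $l=\lfloor\epsilon m/2\rfloor$ gives at most $(2+\epsilon)m$ agents of speed $2C/\epsilon$ (Theorem \ref{thm:main}).
\item For every $m\ge2$ and $v\ge 1$, the ratio $\Tnc(2m-2,v)/\Tc(m,1)$ is unbounded over instances (Theorem \ref{thm:lower}).
\item For every $M$ and $v\ge 1$, the ratio $\Tt(M,v)/\Tnc(2,1)$ is unbounded over instances (Theorem \ref{thm:terr}).
\end{enumerate}
Thus, when sensing is local, communication can have an unbounded effect on steady-state performance, and the worst-case cost of doing without it is a doubling of the fleet. The third result shows that the mechanism identified in \cite{AF}, coordination through the observation of common targets, cannot be replaced by partitioning. The two negative results use very non-uniform densities.

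Section \ref{setup} defines the model. Section \ref{policy} describes how a centralized policy is turned into one without communication, and Section \ref{analysis} analyzes the result. Section \ref{limits} proves the two lower bounds. Section \ref{conclusions} discusses limitations and open questions.

\section{Problem Formulation}\label{setup}
The workspace $\Omega\subset\mathbb R^2$ is compact and convex, with non-empty interior. Targets are issued by a Poisson process of intensity $\lambda\varphi(q)\,dq\,dt$, where $\lambda>0$ and $\varphi$ is any probability density on $\Omega$. Agents start from positions of their choice and move in $\Omega$ with speed at most $v$. An agent at the location of an outstanding target may service it, which takes no time. At each instant, an agent observes the location and issue time of all outstanding targets within distance $\sigma>0$. An {\em instance} is a tuple $(\Omega,\lambda,\varphi,\sigma)$.

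Each agent knows the instance, the fleet size, its own index, the time, and a common random {\em seed}, drawn before deployment independently of the targets. A policy is a collection of measurable, non-anticipating rules that determine the evolution of the system uniquely.

\begin{definition}
In a {\em centralized} policy, each agent may use the past observations of all agents. In a {\em no-communication} policy, it may use only its own. A centralized policy is {\em territorial} if there is a fixed measurable partition of $\Omega$ such that the $i$-th agent services only targets in the $i$-th part.
\end{definition}

Let $n(t)$ be the number of outstanding targets, or {\em backlog}, with $n(0)=0$. We define the system time through Little's formula:
$$\overline n_\pi=\limsup_{H\to\infty}\frac1H\int_0^H\E\,n(t)\,dt,\qquad \overline T_\pi=\overline n_\pi/\lambda .$$
The quantities $\Tc$, $\Tnc$ and $\Tt$ are the infima of $\overline T_\pi$ over the three classes. Our agents have more memory and prior knowledge than those of \cite{AF}, and less sensing. If $\sigma\ge\mathrm{diam}\,\Omega$, all of them make the same observations, so $\Tnc=\Tc$ trivially.

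A centralized policy can be run $u\ge1$ times faster if imaginary targets are added at rate $(u-1)\lambda$. On average a fraction $1/u$ of its backlog is then real, so
\begin{equation}\label{eq:scale}
\Tc(m,u)\le\Tc(m,1)/u .
\end{equation}
We will use the Mecke formula \cite{LP}: for a Poisson process $X$ of intensity $\kappa$ and a measurable $f\ge0$, one has $\E\sum_{x\in X}f(x,X\setminus\{x\})=\int\E f(x,X)\,\kappa(dx)$. The letter $C$ denotes universal constants, which may change from line to line.

\section{Control policy description}\label{policy}
Fix a centralized policy $\pi$ for $m$ agents of unit speed, with $\overline n_\pi<\infty$, and an integer $0\le l\le m$. Set
$$L=\Big\lceil\frac{1296\,m}{l+1}\Big\rceil,\qquad\delta=\frac{\sigma}{100L}.$$
{\em Slot} $s$ is the time interval $((s-1)\delta,s\delta]$. The fleet consists of two {\em crews}, each with $m$ principal agents and $l$ spares. One crew is on duty in odd slots and the other in even slots. The crew on duty responds to the targets of the current slot, while the other one clears older targets.

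\subsection{The reference run}
The {\em reference run} is an execution of $\pi$ at double speed, on imaginary targets of intensity $2\lambda\varphi$. It starts at a time chosen uniformly in $(-\delta,0]$. It is generated from the seed, so it is independent of the real targets and is known in full to every agent. A reference agent travels at most $2\delta$ in a slot.

A square grid of side $\sigma/10$ divides $\Omega$ into {\em cells}. Let $N(c,s)$ be the number of reference agents within distance $2\sigma$ of cell $c$ at the start of slot $s$. If $N(c,s)=0$, no reference agent sees any part of $c$ during that slot.

A {\em job} is a set of targets in one cell that lie on a path of length at most $\sigma$. The targets of a cell serviced by one reference agent in one slot form a job. Moreover,
\begin{equation}\label{eq:sweep}
\text{any $k^2$ targets in a cell can be split into $k$ jobs.}
\end{equation}
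Indeed, visiting them in $k$ horizontal strips takes a path of length at most $(2k+2)\sigma/10\le k\sigma$.

\subsection{A slot on duty}
Consider the positions of the reference agents at the start of the slot. For each cell $c$, let $o_c$ be the center of its grid square. The $L$ frames
$$\{q:\ |\,\|q-o_c\|_\infty-\rho\,|\le2\delta\},\qquad \rho=\sigma/20+5\delta i,\quad 0\le i<L,$$
are disjoint, and lie in the $3\times3$ block of grid squares around $c$. As in the shifting method of \cite{HM}, choose a frame containing the fewest reference agents. With its value of $\rho$, put $Q_c=\{q\in\Omega:\|q-o_c\|_\infty\le\rho\}$. Order the cells, and remove from each $Q_c$ all earlier ones. This partitions $\Omega$ into {\em zones} of diameter less than $0.3\sigma$.

A {\em post} is a pair formed by a reference agent and a zone that meets the closed disc of radius $2\delta$ around it. Each post is filled by one agent of the crew on duty, which starts the slot at the position of that reference agent. The $i$-th principal agent takes the post of the $i$-th reference agent in the zone containing it. Spares take the other posts.

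The agents posted to a zone jointly {\em replay} the slot. They restart the reference policy from its history at the start of the slot. They feed it the real targets issued in the zone, together with fresh imaginary targets, taken from the seed, that bring the intensity up to $2\lambda\varphi$ on all of $\Omega$. Each of them follows its own counterpart in this replay, and services the real targets that the counterpart services. These agents stay within $4\delta$ of the zone, so each sees all of it. They therefore compute the same replay without communicating.

\subsection{A slot off duty}\label{offduty}
A {\em dispatcher} for a cell $c$ is a randomized rule that knows the whole reference run and all real targets issued in $c$ so far. At the end of slot $s$ it removes at most $12N(c,s)$ jobs, without regard to what the crews on duty have done. Let $y_s(c)$ be the number of targets issued by then that it has not removed. We construct a good dispatcher in Section \ref{dispatcher}.

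The agents cannot run a dispatcher, since they do not know the history of the cell. They imitate it by a device of Derman and Strauch \cite{DS}. Consider the ideal system in which both the crews on duty and the dispatcher remove targets. Let $B_s$ be its set of outstanding targets in $c$ just before the dispatcher acts at the end of slot $s$. Let $J_s$ be the list of the dispatcher's jobs, intersected with $B_s$.

During slot $s+1$, the $N(c,s)$ principal agents that were on duty in slot $s$, and whose reference agents are counted in $N(c,s)$, meet in $c$ at a prearranged time. They all observe the set $B$ of outstanding targets of $c$ issued in slots $1,\dots,s$. With a fresh random number from the seed, they draw a list of jobs from the conditional law of $J_s$ given the reference run and $B_s=B$. Each of them then performs at most twelve of these jobs. Finally, the whole crew moves to its posts for slot $s+2$.

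\section{Performance analysis at arbitrary load}\label{analysis}
\subsection{Overview}
The difficulty is that $N(c,s)$ responds to the imaginary targets, and not to the real ones. The reference agents may stay away from a cell for a long time, or arrive in numbers exactly when their own targets require it. The argument has the following steps.
\begin{enumerate}
\item We check that the policy is feasible, and reduce its analysis to that of the dispatchers.
\item We show that a Poisson process can be embedded online, up to a few points, in a process of twice the intensity conditioned on an arbitrary event.
\item We construct a dispatcher that simulates $\pi$ on the real targets, conditioned on producing approximately the visits that the reference run provides.
\item We show that the few points lost by this conditioning cost no more, up to a constant, than delays the reference run has already incurred.
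\end{enumerate}

\subsection{Reduction to a single cell}
\begin{proposition}\label{prop:feasible}
The policy can be executed by $2m+2l$ agents of speed $Cm/(l+1)$.
\end{proposition}
\proof Let $m_c(s)$ be the number of reference agents in cell $c$ at the start of slot $s$. A reference agent outside all chosen frames has one post, and any reference agent has at most nine. Let $c^*$ be a most populated cell in the block around $c$. The frame chosen for $c$ contains at most $9m_{c^*}(s)/L$ reference agents; charge their additional posts to $c^*$. A cell is charged by at most nine cells. The number of posts charged to a cell $c$ is therefore at most
$$648\,m_c(s)/L\le(l+1)m_c(s)/(2m).$$
Being an integer, it is at most $\lfloor l\,m_c(s)/m\rfloor$. This also holds for $l=0$, when the displayed bound is at most $1/2$.

Consider the layered network whose vertices are the pairs $(c,s)$, with $s$ of a fixed parity, and whose arcs are the transitions made by reference agents. Giving weight $l/m$ to the path of each reference agent yields a flow of value $l$, with $l\,m_c(s)/m$ units through $(c,s)$. By flow integrality, on any finite horizon there are $l$ paths, at least $\lfloor l\,m_c(s)/m\rfloor$ of which pass through each $(c,s)$. K\"onig's lemma extends this to the infinite horizon; take the lexicographically first solution. The spares of the crew follow these paths, and fill the posts charged to their current cell. Each travels at most $C\sigma$ between duties.

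For the principal agents, color the cells by their grid coordinates modulo $50$. In a given slot, an agent has to attend at most one cell of each color. Divide the slot off duty into one phase per color and a last phase for repositioning. In each phase an agent travels at most $C\sigma$, along segments contained in $\Omega$. Hence a speed $C\sigma/\delta\le Cm/(l+1)$ suffices. \endproof

\begin{proposition}\label{prop:reduce}
The mean backlog of the policy is at most
$$2\overline n_\pi+\limsup_{S\to\infty}\frac1S\sum_{s\le S}\sum_c\E\,y_s(c).$$
\end{proposition}
\proof In the ideal system, $B_{s+1}$ is obtained from $B_s$ by deleting the targets in $J_s$ and adding those left by the crew on duty in slot $s+1$. Given the reference run, the added set is independent of $(B_s,J_s)$. The same recursion holds in the actual system. By induction, $(B_s,J_s)$ has the same conditional law in both systems.

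Let $n^{\mathrm{ref}}$ be the backlog of the reference run, and let $t$ lie in slot $s+1$. Given the reference history at the start of a slot, each replay has the law of the reference run in that slot. Every agent that can reach a zone in its replay has a post there. So the outstanding targets issued in slots $s+1$ and $s$ have expected numbers at most $\E\,n^{\mathrm{ref}}(t)$ and $\E\,n^{\mathrm{ref}}(s\delta)$, respectively. By the first paragraph, the older ones have expected number at most $\sum_c\E\,y_{s-1}(c)$. Each of the first two terms has upper time average $\overline n_\pi$; for the second, this is due to the random starting time. \endproof

\subsection{An online coupling}
\begin{lemma}\label{lem:couple}
Let $X_1,\dots,X_J$ be independent Poisson processes with finite non-atomic intensities $\kappa_1,\dots,\kappa_J$. Let $\mathbf P$ be the law of independent Poisson processes with intensities $2\kappa_1,\dots,2\kappa_J$, and let $\mathbf P(\mathcal E)=p>0$. One can generate each $Y_j$ from $X_1,\dots,X_j$ and independent randomness, in such a way that $(Y_1,\dots,Y_J)$ has law $\mathbf P(\,\cdot\,|\,\mathcal E)$ and the number $R=\sum_j|X_j\setminus Y_j|$ of {\em rejected} points satisfies
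$$\E\,(3/2)^R\le p^{-1/2}.$$
\end{lemma}
\proof Give the points of the $j$-th process independent uniform marks in $(j-1,j]$, and regard the marks as time. Let $\rho_t$ be the $\mathbf P$-probability of $\mathcal E$ given the points with marks up to $t$. Let $\gamma_t(x)$ be the factor by which $\rho_t$ is multiplied if a point $x$ appears at time $t$. Since $\rho$ is a $\mathbf P$-martingale, between points
$$\frac{d}{dt}\log\rho_t=-2\int(\gamma_t-1)\,d\kappa_j .$$
Under $\mathbf P(\,\cdot\,|\,\mathcal E)$, points appear at rate $2\gamma_t(x)\kappa_j(dx)$, by the usual change of intensity \cite{Bremaud}. Moreover $\rho_t>0$ throughout, and $\rho_J=1$.

Generate this process by accepting each point of $X_j$ with probability $\min\{1,2\gamma_t(x)\}$, and adding further points at rate $(2\gamma_t(x)-1)^+\kappa_j(dx)$. Let $R_t$ count the rejections up to time $t$. The drift of $M_t=(3/2)^{R_t}\rho_t^{-1/2}$ is $M_t$ times the $\kappa_j$-integral of
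$$(\gamma-1)+2(\sqrt\gamma-\gamma)+\tfrac12(1-2\gamma)^+=\tfrac12(1-2\gamma)^+-(1-\sqrt\gamma)^2 .$$
This is non-positive, because $(1-z)^2-\frac12(1-2z^2)=2(z-\frac12)^2$. So $M$ is a positive local supermartingale, and $\E M_J\le M_0=p^{-1/2}$. \endproof

\subsection{Construction of the dispatcher}\label{dispatcher}
Fix a cell $c$ with $a=\lambda\delta\int_c\varphi>0$, and put $\chi=1+1/a$. The number $a$ may be arbitrarily large or small. Let $n_s$ be the reference backlog in $c$ at the end of slot $s$, and let
$$\Gamma(S)=\frac1S\sum_{s\le S}\E\,n_s .$$
The function $\Gamma$ is bounded, since $\overline n_\pi<\infty$.

\paragraph{Steps.} Call slot $s$ {\em visited} if $N(c,s)\ge1$, and {\em idle} otherwise. {\em Step} $j$ consists of $d_j\ge0$ idle slots followed by the $j$-th visited slot, whose index is $\tau_j$. Put $N_j=N(c,\tau_j)$.

The reference targets of $c$ can be drawn from two independent sources. One is an i.i.d.\ sequence of Poisson {\em batches}, one for each visited slot. The other is a Poisson stream driven by an {\em idle clock}, which advances by $a$ during each idle slot and stands still otherwise. Let $\F_j$ be generated by the starting time and the internal randomization of the reference run, its targets issued before time $0$, all its targets outside $c$, and its targets issued in $c$ during steps $1,\dots,j$. Nobody sees the cell during an idle slot, and therefore
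\begin{equation}\label{eq:pred}
d_j\text{ and }N_j\text{ are }\F_{j-1}\text{-measurable.}
\end{equation}

Let $\beta_j$ be the number of targets of the $j$-th reference batch not serviced in their own slot. Put
$$b_j=\E[\beta_j\,|\,\F_{j-1}]\le2a,\qquad g_j=ad_j^2+b_j .$$
Let $u_s=ai$ if $s$ is the $i$-th idle slot of its step, and $u_s=b_j$ if $s=\tau_j$. By \eqref{eq:pred}, $\E u_s\le\E n_s$. Hence
\begin{equation}\label{eq:budget}
\E\sum_{s\le S}u_s\le S\,\Gamma(S),\qquad \E\sum_{j:\tau_j\le S}g_j\le2S\,\Gamma(S).
\end{equation}
Let $t\ge2S$ and $1\le x\le t/4$. If at most $x$ of the slots $S+1,\dots,t$ are visited, then at least $t/4$ of them are idle, and these form at most $2x$ runs. In that case $\sum_{s\le t}u_s\ge at^2/(64x)$. Markov's inequality gives
\begin{equation}\label{eq:sparse}
\Pr[\text{at most $x$ of the slots $S+1,\dots,t$ are visited}]\le\frac{64\,x\,\Gamma(t)}{at}.
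\end{equation}
In particular, there are almost surely infinitely many steps.

\paragraph{Rounds.} {\em Round} $r$ consists of the steps $j_r,\dots,j_{r+1}-1$ and has a {\em quota} $k_r$. Start with $j_1=k_1=1$, and let
$$j_{r+1}=\min\{j>j_r:\ N_{j_r+1}+\dots+N_j\ge k_r\}.$$
The round has at most $k_r$ steps. It is {\em light} if $k_r=1$ and its only step satisfies $ad_j+b_j\le1/2$; we then set $k_{r+1}=1$. Otherwise it is {\em heavy}, and we set
$$Z_r=\sum_{j=j_r}^{j_{r+1}-1}(ad_j+\beta_j),\qquad k_{r+1}=\max\big\{\lceil\sqrt{Z_r}\,\rceil,\ \lceil k_r/2\rceil\big\}.$$
By \eqref{eq:pred}, $j_r-1$ is a stopping time, and the type of the round is $\F_{j_r-1}$-measurable. The {\em window} of the round consists of the steps $j_r,\dots,w_r$, where
$$w_r=\min\{j\ge j_{r+1}:\ N_{j_{r+1}}+\dots+N_j\ge k_{r+1}\}\le j_{r+2}.$$
A window has at most $k_r+k_{r+1}\le3k_{r+1}$ steps, and each step lies in at most three windows.

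A real target belongs to the round in which it is issued. By the end of the window it will be either removed or placed in a {\em bin}. At each step the dispatcher first removes a largest possible job from the bin.

\paragraph{Light rounds.} In the only step $j$, the dispatcher removes as much of the real batch as $N_j$ jobs can cover. It also removes one more target of the batch, and one target issued in the idle slots, if there are any. The rest go to the bin.

\paragraph{Heavy rounds.} Write $k=k_{r+1}$ and $w=w_r$, and define
$$h=k+\Big\lceil\sqrt{a(d_{j_r}+\dots+d_w)}\,\Big\rceil,\qquad i_j=\Big\lfloor\frac{a(d_{j_r}+\dots+d_j)}{h}\Big\rfloor\in\{0,\dots,h\}.$$
The {\em profile} of the round is the list
$$\big(k,\ h,\ j_{r+1},\ w,\ (N_j)_{j_r<j<w},\ (i_j)_{j_r\le j\le w}\big).$$
Let $p$ be the conditional probability, given $\F_{j_r-1}$, of the profile that actually occurs. The dispatcher generates a {\em simulation}, namely a new continuation of the reference run from $\F_{j_r-1}$, conditioned on having this same profile.

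To do so, reset the idle clock at the start of the round. Let {\em piece} $i$ of an idle stream be its part with clock values in $[ih,(i+1)h)$. List the inputs of the simulation in the following order: for $j=j_r,\dots,w-1$, first the pieces up to $i_j$ not yet listed, then the batch of step $j$. By \eqref{eq:pred}, these inputs determine whether the continuation has the given profile. Pair each simulated batch with the real batch of the same step. Pair simulated piece $i+1$ with real piece $i$, and simulated piece $0$ with a dummy process. Given the reference run, the real inputs are independent Poisson processes with half the unconditioned intensity of their partners, so Lemma \ref{lem:couple} applies. An accepted real target has a {\em copy} at the same location in the simulation.

At step $j$ the real pieces up to $i_j-1$ are complete. The dispatcher thus knows the simulated pieces up to $i_j$, which is enough to run the simulation through its step $j$. For $j<w$, it removes at step $j$ the targets of the round whose copies are serviced in step $j$ of the simulation. This takes at most $N_j$ jobs.

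In addition, at the end of the round the dispatcher selects $9k^2$ of the round's remaining targets, or all of them if there are fewer. It splits them into $3k$ jobs by \eqref{eq:sweep}. It performs $3N_j$ of these jobs at each step $j=j_{r+1},\dots,w$; we call this the {\em sweep}. Whatever remains of the round after step $w$ goes to the bin.

At any step, at most two simulations and two sweeps are active. The number of jobs used is thus at most $2N_j+6N_j+(N_j+2)+1\le12N_j$, as required.

\subsection{The backlog of the dispatcher}
Fix a horizon $S$. The {\em cost} of a target is the number of slots $s\le S$ at whose end it is counted in $y_s$. We write $\E^*$ for expectation given the reference run.

\begin{lemma}[The bin]\label{lem:bin}
If $\Delta_j$ targets enter the bin at step $j$, the cost incurred in the bin is at most $C\chi\sum_{j:\tau_j\le S}\Delta_j^4+2\sum_{s\le S}u_s$.
\end{lemma}
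\proof Let $z_j$ be the content of the bin after step $j$. By \eqref{eq:sweep}, $z_j\le z_{j-1}-\frac12\sqrt{z_{j-1}}+\Delta_j$. We claim that
$$z_j^{5/2}\le z_{j-1}^{5/2}-\tfrac14z_{j-1}^2+C\Delta_j^4 .$$
If $\Delta_j\le\frac14\sqrt{z_{j-1}}$, this follows from $z_j^{5/2}\le z_{j-1}^{3/2}z_j$. Otherwise $z_{j-1}<16\Delta_j^2$, and it follows from the mean value theorem. Summing over any initial range of steps gives $\sum z_j^2\le C\sum\Delta_j^4$. If $d$ idle slots follow step $j$ within the horizon, the corresponding cost is $z_j(1+d)\le\chi z_j^2+ad^2$. \endproof

\begin{lemma}[Light rounds]\label{lem:light}
A light round with step $j$ sends to the bin a number $\Delta$ of targets satisfying $\chi\,\E^*\Delta^4\le Cg_j$.
\end{lemma}
\proof The idle slots contribute $(P-1)^+$, where $P$ is Poisson with mean $ad_j\le1/2$. Its fourth moment is at most $C(ad_j)^2$. If $d_j\ge1$ then $a\le1/2$, so $\chi(ad_j)^2\le2ad_j^2$.

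Let $U(X)$ be the least number of points of a set $X$ left uncovered by $N_j$ jobs. The real batch $X$ contributes $(U(X)-1)^+$. Given $\F_{j-1}$, the reference batch has $U=0$ with probability at least $1-b_j$. Lemma \ref{lem:couple}, applied to this event, gives
$$\E^*(3/2)^{U(X)}\le(1-b_j)^{-1/2}\le1+b_j .$$
Hence $\E^*U(X)^4\le Cb_j$. Deleting a point lowers $U$ by at most one, and $|X|\ge U(X)$. The Mecke formula therefore also gives
$$\E^*\big((U(X)-1)^+\big)^4\le\E^*\sum_{x\in X}U(X\setminus\{x\})^3=a\,\E^*U(X)^3\le Cab_j .$$
Since $\chi\min\{1,a\}\le2$, the claim follows. \endproof

For a heavy round, let $\Delta$ be the number of targets it sends to the bin. Let $V$ be the cost its targets incur outside the bin, not counting the idle slots of the step in which each is issued. Mark the quantities of its simulation with a hat, and let $\hat V$ be the sum of $\hat n_s$ over the slots $s\le S$ with $\hat\tau_{j_r}\le s<\hat\tau_w$. Put $\Phi(h)=h^2+h^3/a$.

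\begin{lemma}[Heavy rounds]\label{lem:heavy}
For each heavy round there is a function $\xi\ge0$ of the reference run such that $\E[h^2(\xi+\xi^4)\,|\,\F_{j_r-1}]\le25$ and
\begin{align*}
\chi\,\E^*\Delta^4&\le C\,\Phi(h)+C\chi\xi^4,\\
\E^*V&\le\E^*\hat V+C\min\{\Phi(h),\,hS\}+C\chi h^2\xi .
\end{align*}
\end{lemma}
\proof We first count the profiles with given $k\le h$. The $N_j$ in a profile are positive integers with sum less than $3k$, which leaves at most $2^{3k}$ choices and determines $w$. There are at most $3k$ choices of $j_{r+1}$, and at most $\binom{h+3k}{3k}$ choices of the non-decreasing sequence $(i_j)$. The total is at most $\exp(Ck^{3/4}h^{1/4})$. So, for $\Lambda=C_0k^{3/4}h^{1/4}$ with a large universal $C_0$,
$$\sum_{\text{profiles}}h^2e^{-\Lambda}\le1 .$$
Let $\xi=(\log(1/p)-\Lambda)^+$. Then $p\,\xi^q\le q!\,e^{-\Lambda}$ for every integer $q\ge1$, which proves the bound on $\xi$. By Lemma \ref{lem:couple}, the number of rejections satisfies
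\begin{equation}\label{eq:R}
R\le2\Lambda+2\xi+R',\qquad R'\ge0,\quad\E^*(3/2)^{R'}\le2 .
\end{equation}
Note that $\Lambda\le Ch$, and that $2\Lambda\le k^2+Ch^{2/5}$ by Young's inequality.

Let $P$ be the number of real targets issued in the idle slots of the round. Given the reference run, it is Poisson with mean at most $Z_r\le k^2$. The simulation has the same profile, so at most $\hat Z_r\le k^2$ targets of its batches in this round survive their own slot. Hence at most $P+k^2+R$ real targets remain at the end of the round, and
$$\Delta\le(P+R-8k^2)^+\le(P-7k^2)^++Ch^{2/5}+2\xi+R' .$$
The first and last terms have universally bounded fourth moments. Thus $\E^*\Delta^4\le C(h^2+\xi^4)$, and the first inequality follows from $\chi h^2\le\Phi(h)$.

For the second, give step $j$ the weight $\min\{\tau_{j+1},S+1\}-\min\{\tau_j,S+1\}$. Then $V$ is the weighted sum, over $j_r\le j<w$, of the number of targets of the round outstanding after step $j$. The total weight is at most $\min\{3k+h^2/a,\,S\}$. A target outstanding after step $j$ is of one of three kinds:
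\begin{enumerate}
\item it is rejected;
\item it lies in real piece $i_j-1$ or $i_j$;
\item it has a copy that is outstanding after step $j$ of the simulation.
\end{enumerate}
Indeed, the simulated pieces up to $i_j-1$ have been issued completely by the simulation's step $j$. By \eqref{eq:R}, the first two kinds have expected number at most $C(h+\xi)$ at each step. They contribute at most $C\min\{\Phi(h),hS\}+C\chi h^2\xi$.

Equality of the indices $i_j$ gives $|\tau_j-\hat\tau_j|\le h/a$ for $j_r\le j\le w$. The steps after which a given copy is outstanding form an interval. So its total weight changes by at most $2h/a$ when $\tau$ is replaced by $\hat\tau$. After this replacement the third kind contributes at most $\hat V$, because the simulated backlog does not decrease in idle slots. Finally, at most $P+k^2$ targets are ever of the third kind, and only those issued by slot $S$ matter. The replacement therefore costs at most $(2h/a)\min\{2k^2,aS\}\le4\min\{\Phi(h),hS\}$ in expectation. \endproof

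\begin{lemma}\label{lem:sum}
Let $W(S)$ be the sum of $\Phi(h)$ over the heavy rounds whose windows end by slot $S$. Then $\E\,W(S)\le CS\,\Gamma(S)$.
\end{lemma}
\proof All sums are over steps and rounds that end by slot $S$. Let $\sum'$ denote a sum over rounds with $k_{r+1}\ge2$. For such a round, either $k_{r+1}\le\frac23k_r$ or $k_{r+1}^2\le4Z_r$. In the second case, since the round has at most $2k_{r+1}$ steps, the Cauchy--Schwarz inequality gives $k_{r+1}^3\le64\sum(a^2d_j^2+\beta_j^2)$, summed over its steps. Absorbing the terms of the first case into the left-hand sides, we get
$${\sum}'k_{r+1}^2\le C\sum_j(ad_j^2+\beta_j),\qquad{\sum}'\frac{k_{r+1}^3}{a}\le C\sum_{j\text{ in heavy rounds}}\Big(ad_j^2+\frac{\beta_j^2}{a}\Big).$$
The first sum has expectation at most $CS\Gamma(S)$, by \eqref{eq:budget}.

If the $j$-th reference batch has size $P$, then $\beta_j^2\le4a\beta_j+4(P-2a)^2$. Hence $\E[\beta_j^2/a\,|\,\F_{j-1}]\le4b_j+8$. Whether step $j$ ends by slot $S$ and lies in a heavy round is $\F_{j-1}$-measurable. The number of such steps is at most $\sum'k_{r+1}+2\sum_jg_j$. So the second sum also has expectation at most $CS\Gamma(S)$, and the same is true of $\sum'\Phi(k_{r+1})$.

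A heavy round with $k_{r+1}=1$ either has $k_r=2$, or is a single step with $ad_j+b_j>1/2$. In the first case $\Phi(1)\le\Phi(k_r)$, a term of the sum just bounded. In the second, $g_j>1/2$ and $ag_j\ge(ad_j)^2+b_j^2/2\ge1/16$, so $\Phi(1)\le Cg_j$.

It remains to pass from $k=k_{r+1}$ to $h$. Let $x=a\sum d_j$, summed over the window. Then $h\le2k+\sqrt x$ and $x\le\sum g_j$. Also
$$x^{3/2}\le k^3+x^2/k\le k^3+3a\sum g_j .$$
Thus $\Phi(h)\le C\Phi(k)+C\sum g_j$. Each step lies in at most three windows, and \eqref{eq:budget} completes the proof. \endproof

\begin{proposition}[Decoupling]\label{prop:dec}
As $S\to\infty$, the dispatcher satisfies
$$\frac1S\sum_{s\le S}\E\,y_s(c)\le C\sum_{i\ge1}2^{-i/6}\,\Gamma(2^iS)+o(1).$$
\end{proposition}
\proof We add the preceding bounds over the rounds begun by slot $S$. The idle slots of the step in which a target is issued cost at most $\E\sum_{s\le S}u_s$ in total. Light rounds are covered by Lemmas \ref{lem:bin} and \ref{lem:light} and by \eqref{eq:budget}.

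Given $\F_{j_r-1}$, a simulation is obtained by drawing a profile with its true law and then conditioning on it. It therefore has the law of the reference run over its window. So the terms $\hat V$ have total expectation at most $3S\Gamma(S)$.

At most three of the rounds have windows that are unfinished at slot $S$. Since $\chi\le\Phi(h)$, the terms containing $\xi$ have total expectation at most $C(\E W(S)+3\chi)$. An unfinished window has sent nothing to the bin.

Let $t_1$ be the final slot of the last round begun by slot $S$, and $t_2$ the final slot of its window. All earlier windows end by $t_2$. If $t_2\le2S$, the remaining terms of Lemma \ref{lem:heavy} add up to at most $CW(2S)$. Otherwise they add up to at most $CW(S)+CS\bar h$, where $\bar h$ is the largest $h$ of an unfinished heavy window (zero if there is none). Now $\Gamma(S)\le2\Gamma(2S)$, so by Lemma \ref{lem:sum} only the term in $\bar h$ remains to be estimated.

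Let $G$ be the event that, for every $s\ge S$, at most $3as$ reference targets are issued in $c$ during the first $s$ slots. Its complement has probability exponentially small in $S$. On the complement we use the trivial bound $\E^*y_s\le aS$ instead of the bounds above, which contributes $o(1)$. On $G$, for large $S$, induction shows that a round ending at slot $t$ has $k_{r+1}\le3\sqrt{a\max\{t,S\}}$. In particular $\bar h\le5\sqrt{at_2}$ when $t_2>2S$.

For $i\ge0$, put $t'=2\cdot4^iS$ and $t=2\cdot8^iS$. Suppose that $G$ holds and $t_2>t$. If $t_1>t'$, at most $3\sqrt{aS}$ of the slots $S+1,\dots,t'$ are visited. If $t_1\le t'$, at most $6\sqrt{at'}$ of the slots $S+1,\dots,t$ are visited. By \eqref{eq:sparse},
$$\sqrt{at}\,\Pr[G,\ t_2>t]\le C\Big(\frac{\sqrt{St}}{t'}\,\Gamma(t')+\sqrt{\frac{t'}{t}}\;\Gamma(t)\Big)\le C\,2^{-i/2}\big(\Gamma(t')+\Gamma(t)\big).$$
Summing over $i$ bounds $\E[\bar h;\,G,\,t_2>2S]$ by the series in the statement. \endproof

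\subsection{Efficiency}
\begin{theorem}[Efficiency]\label{thm:main}
There is a universal constant $C$ such that, for every instance of the model of Section \ref{setup} and all integers $m\ge1$ and $0\le l\le m$,
$$\Tnc\Big(2m+2l,\ \frac{Cm}{l+1}\Big)\le\Tc(m,1).$$
\end{theorem}
\proof There are finitely many cells. The sum of their functions $\Gamma(S)$ is bounded, and has upper limit $\overline n_\pi$. Sum Proposition \ref{prop:dec} over the cells, apply Propositions \ref{prop:feasible} and \ref{prop:reduce}, and take the infimum over $\pi$. This gives universal constants $C_1,C_2\ge1$ such that
$$\Tnc\big(2m+2l,\ C_1um/(l+1)\big)\le C_2\,\Tc(m,u)$$
for $u=1$. Since $\lambda$ is arbitrary, a change of the time unit gives the same inequality for every $u>0$. Take $u=C_2$ and use \eqref{eq:scale}. \endproof

\begin{remark}
Suppose that each target also displays an independent uniform identifier. Then extra speed can be traded for extra agents. Take $l=m$ and $u=\lceil C\rceil$, and split the targets by identifier into $u$ streams. Give each stream its own $4m$ agents, which run the policy $u$ times more slowly. This yields $\Tnc(4um,1)\le u\,\Tc(m,1)$.
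\end{remark}

\subsection{A comparison with concentration and decoupling inequalities}
Lemma \ref{lem:couple} is an online Poisson relative of Talagrand's inequality on control by several points \cite{Talagrand}. Proving concentration by a sequential coupling is an idea of Marton \cite{Marton}, and online versions for product spaces appear in \cite{EMM}. What matters here is that, once the intensity is doubled, the number of rejections depends only on $p$, and not on the number of points.

Proposition \ref{prop:dec} is in the spirit of decoupling for adapted sequences \cite{dlPG}, with the value of an online routing problem in place of a sum. It relies on a balance that comes from \eqref{eq:sweep}. A round containing $k^2$ targets and $k$ visits is described by $O(k)$ bits, so it loses $O(k)$ targets. The gaps between the visits already force an average backlog of order $k$.

\section{Limits of routing without communication}\label{limits}
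\subsection{The factor two is necessary}
In the following construction, $m-1$ agents are tied to busy sites. Each occasionally sees a target that it cannot afford to fetch. With communication, all of them can call on a single helper.

\begin{theorem}\label{thm:lower}
For every $m\ge2$ and $v\ge1$, the ratio $\Tnc(2m-2,v)/\Tc(m,1)$ is unbounded over instances on the unit square.
\end{theorem}
\proof By scaling, we may take $\sigma=1$ and a large square. Targets are uniform on each of $2m-1$ discs of radius $\epsilon<1/8$, called sites. Distances to a site are measured from its center. Put $D_i=D^i$ for $1\le i<m$.
\begin{itemize}
\item Site $O$ is centered at the origin, and has rate $\omega=D^{-m}$.
\item Site $A_i$ is centered at $(D_i,0)$, and has rate $\alpha$.
\item Site $B_i$ is centered at $(D_i+\frac12,0)$, and has rate $\eta/D_i$.
\end{itemize}
Given $K\ge1$, we choose, in this order, $D\ge18$ large, $\eta$ small, $\alpha$ large, and $\epsilon$ small.

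In the centralized policy, one agent serves each $A_i$ by round trips from its center, and reports the targets of $B_i$. The backlog at $A_i$ vanishes as $\epsilon\to0$. The last agent serves $O$ and all the $B_i$ by round trips from the origin, in order of arrival. This is an M/G/1 queue with arrival rate at most $2\omega$, in which a trip to $B_i$ lasts at most $3D_i$. Up to terms vanishing with $\epsilon$, its load is at most $3m\eta$. By the Pollaczek--Khinchine formula, the mean number of targets waiting for a trip is likewise at most $2\omega\cdot9m\eta D^{m-1}\le m\eta$. Hence $\overline n\le5m\eta$.

It suffices to show that no policy without communication, for $2m-2$ agents of speed $v$, has $\overline n<K\eta$. Suppose that one does. For an event depending on $t$, write $\langle\cdot\rangle$ for its probability averaged over $t\in[0,H]$. We take $H$ large and omit boundary terms that vanish as $H\to\infty$.

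Call a site {\em deserted} when no agent is within $1/4$ of it. It then receives no service for the next $t_0=1/(8v)$ units of time. Therefore
\begin{equation}\label{eq:O}
\langle O\text{ is deserted}\rangle\le K\eta/(\omega t_0).
\end{equation}
Cut time into intervals of length $t_0/3$. If $A_i$ is deserted at some instant of one interval, its targets from the next interval wait through the one after. So the expected fraction of intervals containing a desertion of $A_i$ is at most $3K\eta/(\alpha t_0)$. Fix $\ell>0$. By the Cauchy--Schwarz inequality, the rate of targets of $B_i$ that are followed within $\ell+1$ by a desertion of $A_i$ is $o(1)$. Here and below, $o(1)$ refers to $\alpha\to\infty$, uniformly in the policy and in $\epsilon$.

A {\em meeting} at $A_i$ is an instant at which two agents are within distance $2$ of $A_i$. Suppose that $[t,t+\ell]$ contains neither a meeting at $A_i$ nor a desertion of $A_i$. Then one agent stays within $1/4$ of $A_i$ throughout, and all others stay farther than $2$. Add a target at $B_i$ at time $t$. As long as the lone agent remains within $1/4$ of $A_i$, the other agents make the same observations as before, and the new target is not serviced. So in the modified run either the target waits at least $\ell$, or $A_i$ is deserted by time $t+\ell+1$. Targets waiting at least $\ell$ occur at rate at most $K\eta/\ell$. The Mecke formula now gives
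\begin{equation}\label{eq:meet}
\langle\text{no meeting at $A_i$ in }[t,t+\ell]\rangle\le KD_i/\ell+o(1).
\end{equation}

Let $\mathcal E_i$ be the event that at time $t$, for every $j$ with $i\le j<m$, at least two agents are within $(m-i)D_j/(4m)$ of $A_j$. We show by downward induction that $\langle\mathcal E_i\rangle\ge p_i$, where $p_i>0$ depends only on $m$, $v$ and $K$. We can take $p_m=1$.

For $i<m$, use \eqref{eq:meet} with $\ell=4KD_i/p_{i+1}$. With averaged probability at least $p_{i+1}/2$, the event $\mathcal E_{i+1}$ holds at $t$ and a meeting at $A_i$ follows within $\ell$. For a time $D_i/(8mv)$ after this meeting, its two agents remain within $2+D_i/(8m)\le D_i/(4m)$ of $A_i$. From $t$ until the end of this period, no agent moves more than $v\ell+D_i\le D_{i+1}/(4m)$. Both inequalities hold when $D$ is large in terms of $m$, $v$ and $K$. So $\mathcal E_i$ holds throughout the period. By Fubini's theorem,
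$$\langle\mathcal E_i\rangle\ge\frac{p_{i+1}}2\cdot\frac{D_i/(8mv)}{\ell+D_i}=\frac{p_{i+1}}{16mv(1+4K/p_{i+1})}=:p_i .$$

On $\mathcal E_1$, each of the $m-1$ disjoint discs of radius $D_j/4$ around $A_j$ contains two agents. This accounts for the whole fleet, so $O$ is deserted. For small $\eta$ this contradicts \eqref{eq:O}. \endproof

The proof applies unchanged if agents within distance $\sigma$ of each other can sense one another or exchange messages.

\subsection{Territories are not enough}
The next result has an analogue for server farms, where assigning jobs by size can be unboundedly worse than using a common queue \cite{HSY}.

\begin{theorem}\label{thm:terr}
For every $M\ge1$ and $v\ge1$, the ratio $\Tt(M,v)/\Tnc(2,1)$ is unbounded over instances on the unit square.
\end{theorem}
\proof We again rescale, and take $\sigma\ge\mathrm{diam}\,\Omega$, so that $\Tnc=\Tc$. There are $M+1$ sites. Site $j$ is a disc of radius $r_1/8$ centered at $(r_j,0)$, and has rate $\mu_j$. We will arrange that
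\begin{equation}\label{eq:sites}
r_{j+1}\ge2r_j,\qquad\sum_j\mu_jr_j<1/6,\qquad\mu_i\mu_jr_j^2\ge1\quad(i<j).
\end{equation}

In a territorial policy, some agent owns at least a fraction $1/M$ of each of two sites $i<j$. Travel between them takes at least $t_0=r_j/(4v)$. Put $\Theta=M/\mu_j\ge t_0$, and cut time into blocks of length $3\Theta$. With probability more than $1/2$, a target of site $j$ owned by this agent is issued in the first third of a block. If the agent does not visit site $j$ in the first two thirds, this target waits at least $\Theta$. If it does, then its own targets at site $i$ accumulate an expected delay of at least $\mu_it_0^2/(2M)$ during the time $t_0$ after the first such visit. Therefore
$$\overline n\ge\frac1{6\Theta}\min\Big\{\Theta,\ \frac{\mu_it_0^2}{2M}\Big\}\ge\frac1{192M^2v^2}.$$

It remains to satisfy \eqref{eq:sites} while making the backlog of two agents arbitrarily small. We add one site at a time. Every target is serviced by a round trip from the origin, of length at most $3r_j$. Our policies keep some trip in progress whenever a target is outstanding. They start afresh when the system is {\em empty}, meaning that no trip is in progress. The remaining work is then at most that of the M/G/1 queue with the same trips, whose load is below $1/2$. Put $\Psi=\overline n/\Pr[\text{empty}]\ge\overline n$. By the renewal-reward theorem, $\Psi$ is the total arrival rate times the expected delay accumulated in a busy period. For a single site, $\Psi\to0$ as $\mu_1\to0$.

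Given a policy for the old sites, add a site at a larger distance $r$, with rate $\mu=\rho/r$. Follow the old policy until a target appears at the new site. This starts an {\em alarm}, which lasts until the system is empty. During an alarm the agents finish their current trips. One of them then serves the new site and the other serves the old sites, both in order of arrival.

The M/G/1 queue has mean workload at most $9\sum_j\mu_jr_j^2\le3r/2$. After an arrival at the new site, it empties within expected time $2(3r+3r/2)=9r$. So the fraction of time under alarm and the backlog at the new site are both at most $9\rho$.

Some trip to an old site is in progress whenever a target of an old site is outstanding. The backlog of the old sites is thus at most $2/r_1$ times the workload of their own M/G/1 queue. Its second moment is bounded by a number $Q$ independent of $\rho$ and $r$. Before an alarm, a busy period evolves as under the old policy. The Cauchy--Schwarz inequality gives
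$$\Psi_{\mathrm{new}}\le\Psi_{\mathrm{old}}+2\big(9\rho+\sqrt{9\rho Q}\big).$$
Choose $\rho$ so small that this increase is as small as desired and the second condition in \eqref{eq:sites} is preserved. Then choose $r$ so large that the other two conditions hold, which is possible because $\mu r^2=\rho r$. \endproof

\section{Conclusions}\label{conclusions}
When agents sense only nearby targets, the value of communication can be measured in agents. Up to a constant factor in speed, a silent fleet slightly more than twice as large matches a communicating one on every instance, and no factor below two is enough. The guarantee requires agents to share responsibility for the targets they see together.

Theorem \ref{thm:main} concerns what can be achieved with limited information. Its constant is very large, and we make no claim about the cost of computing the policy. Unlike the policies of \cite{AF}, ours needs the demand statistics, a common clock and seed, and the issue times of the targets.

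Three questions remain open. We do not know whether the extra speed is necessary for a fleet of size $(2+\epsilon)m$. The fleet size $2m-1$ is not decided by our results. Finally, it would be of interest to obtain a comparable guarantee for agents that learn the demand from their own observations, in the spirit of \cite{AF}.

\end{document}
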